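\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\sK}{\mathsf K}
\newcommand{\hK}{\widehat{\mathsf K}}
\newcommand{\nv}{n_{\mathrm v}}
\newcommand{\ab}{\bar\alpha}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Error Bound for Diffusion-Based\\ Data Completion in Electrical Impedance Tomography}
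\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Missing Dirichlet-to-Neumann (DtN) measurements in electrical impedance tomography can be filled in by a conditional diffusion model. For a convex polygonal inclusion with $\nv$ vertices, Chen, Yang and Yi showed that $T$ sampling steps give a total variation error $O(\nv\log^3T/T+\es\sqrt{\log T})$. Their proof uses shape derivatives, an atlas of vertex charts, and an external convergence theorem for the sampler. We give a short proof that needs none of these. One dilation and Dirichlet's principle show that the DtN map is globally Lipschitz in the Hausdorff distance. The convergence of the sampler is then proved in full, with one backward test function replacing the auxiliary killed chains of earlier analyses. The argument has explicit constants, gives $\log^2T$ in place of $\log^3T$, and requires no relation between $\nv$ and the number of measurements.
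\end{abstract}

\section{Introduction}

Electrical impedance tomography (EIT) infers the conductivity of a body from its Dirichlet-to-Neumann (DtN) map, which records the boundary current produced by each boundary voltage. Often only a few entries of the discretized map are measured. Chen, Yang and Yi \citep{CYY} proposed to sample the full matrix from a denoising diffusion probabilistic model (DDPM) \citep{HJA} conditioned on those entries. Their main theorem \citep[Thm.~4.22]{CYY} bounds the total variation (TV) error of this procedure when the conductivity has one convex polygonal inclusion. The bound depends on the number of vertices instead of the size of the matrix.

The proof of such a result has two parts. The first shows that the measurements form a set of small metric entropy. In \citep{CYY} this rests on a local Lipschitz estimate, obtained from shape differentiability \citep{BFV}, stability of vertex labelings \citep{BF}, a finite atlas, Lipschitz extension of boundary velocities, and an expansion of the pulled-back equation. For general conductivities, H\"older continuity of the forward map follows from Meyers' higher integrability theorem; see \citep{FR}. Entropy bounds that use no parametrization are also known, but their sharp order in the plane is $\log^3(1/\varepsilon)$ \citep{SJ}, as opposed to $\nv\log(1/\varepsilon)$ for polygons.

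The second part shows that DDPM converges at rate $1/T$ on such a set. It is imported in \citep{CYY} from Liang, Huang and Chen \citep{LHC}; see also Li and Yan \citep{LY}. These analyses use typical sets, posterior concentration, and auxiliary chains that are killed when they carry too much mass. Mutual information was used to bound the relative entropy error by Reeves and Pfister \citep{RP}, and was combined with metric entropy by Wainwright \citep{W}. The closest work to our second part, and the simplest TV analysis we know, is that of Aghapour and Bayraktar \citep[Thm.~2]{AB}. They estimate one step started from the exact marginal, sum the errors with the I--MMSE identity, and assemble the steps with a killed chain. We follow their outline for the first two stages. We claim no novelty for a TV bound in terms of mutual information, which is the source of the saved logarithm.

Our contributions are the following.
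\begin{itemize}
\item \textbf{Lipschitz continuity without shape calculus.} The DtN map is monotone in the inclusion, so there is no need to deform one polygon onto another. It is enough to dilate one until it contains the other. This gives a global estimate for convex inclusions with no charts, derivatives or elliptic regularity (Theorem~\ref{thm:lip}).
\item \textbf{Error propagation without auxiliary chains.} Discretization errors add in TV, whereas score errors add in relative entropy. One bounded test function accounts for both in the same telescoping sum (Lemma~\ref{lem:prop}).
\item \textbf{A complete proof.} We obtain \citep[Thm.~4.22]{CYY} in a slightly stronger form (Theorem~\ref{thm:main}). No lemma of \citep{CYY} and no convergence theorem for diffusion models is assumed. The outside inputs are Dirichlet's principle and the classical facts listed at the start of Section~\ref{sec:analysis}.
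\end{itemize}

Sections~\ref{sec:setup} and~\ref{sec:method} recall the measurement model and the sampler. Section~\ref{sec:analysis} contains the proof, and Appendix~\ref{app:schedule} checks the noise schedule.

\section{Problem Setup}\label{sec:setup}

Let $\Omega\subset\R^2$ be the open unit disk and fix $\kappa>0$, $\kappa\ne1$. A compact set $P\subset\Omega$ defines the conductivity $\gamma_P=1+(\kappa-1)\chi_P$. For real $f\in H^{1/2}(\partial\Omega)$, let $u^f$ solve $\nabla\cdot(\gamma_P\nabla u)=0$ with trace $f$. The DtN operator $\Lambda_P:H^{1/2}(\partial\Omega)\to H^{-1/2}(\partial\Omega)$ is given by $\langle\Lambda_Pf,g\rangle=\int_\Omega\gamma_P\nabla u^f\cdot\nabla u^g\dd x$. It is symmetric, and Dirichlet's principle states that
\begin{equation}\label{eq:dirichlet}
\cE_P(f):=\langle\Lambda_Pf,f\rangle=\min\Big\{\int_\Omega\gamma_P|\nabla u|^2\dd x:\ u\in H^1(\Omega),\ u|_{\partial\Omega}=f\Big\}.
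\end{equation}
We write $\|A\|$ for the operator norm from $H^{1/2}$ to its dual $H^{-1/2}$. For symmetric $A$ it equals $\sup_{\|f\|=1}|\langle Af,f\rangle|$. By \eqref{eq:dirichlet} the energy increases with the conductivity, so
\begin{equation}\label{eq:R}
\|\Lambda_P\|\le R:=\max\{1,\kappa\}\,\|\Lambda_\varnothing\|.
\end{equation}

\paragraph{Discretized measurements.}
As in \citep[Sec.~4.3]{CYY}, fix orthonormal families $(\varphi_j)_{j=1}^N$ in $H^{1/2}(\partial\Omega)$ and $(\psi_i)_{i=1}^N$ in $H^{-1/2}(\partial\Omega)$. Put $d=N^2$ and
\[
F_N(\gamma_P)=N^{-1/2}\big((\Lambda_P\varphi_j,\psi_i)_{H^{-1/2}}\big)_{i,j=1}^N\in\R^d .
\]
Writing $|\cdot|$ for the Euclidean norm, Bessel's inequality in each of the $N$ columns gives
\begin{equation}\label{eq:bessel}
|F_N(\gamma_P)|\le R,\qquad |F_N(\gamma_P)-F_N(\gamma_Q)|\le\|\Lambda_P-\Lambda_Q\|.
\end{equation}

\paragraph{Partial observations.}
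For a random inclusion $P$, the full data are $X_0=F_N(\gamma_P)$. One observes $Z=(M\odot X_0,M)$, where $M\in\{0,1\}^d$ is a possibly random mask and $\odot$ is the entrywise product. Completion means sampling from the law of $X_0$ given $Z$.

\section{Method}\label{sec:method}

\subsection{Diffusion model}
Fix $c_0>0$ and $c_1\ge\max\{2c_0,c_0+20\}$. This includes every choice allowed in \citep[App.~G]{CYY}. For $T\ge2$, the noise schedule is
\begin{equation}\label{eq:schedule}
b=\frac{c_1\log T}{T},\qquad \beta_1=T^{-c_0},\qquad \beta_{t+1}=b\min\{\beta_1(1+b)^t,1\}\quad(1\le t<T).
\end{equation}
We always take $T$ large enough that $b\le1/4$. Let $\alpha_t=1-\beta_t$ and $\ab_t=\alpha_1\cdots\alpha_t$. The noised data and their signal-to-noise ratios are
\[
X_t=\sqrt{\ab_t}\,X_0+\sqrt{1-\ab_t}\,W,\qquad \lambda_t=\frac{\ab_t}{1-\ab_t}\qquad(1\le t\le T).
\]
Here and below, $W,W',W_t$ are standard Gaussian vectors in $\R^d$, independent of each other and of the data and observations. The score is $s_t^\star=\nabla\log p_{X_t}$.

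\begin{definition}[DDPM sampler]\label{def:ddpm}
Given measurable score estimates $s_t:\R^d\to\R^d$, draw $Y_T\sim\cN(0,I_d)$ independently of the $W_t$, and for $t=T,\dots,2$ set
\begin{equation}\label{eq:ddpm}
Y_{t-1}=\frac{Y_t+\beta_ts_t(Y_t)+\sigma_tW_t}{\sqrt{\alpha_t}},\qquad \sigma_t^2=\frac{(\alpha_t-\ab_t)\beta_t}{1-\ab_t}.
\end{equation}
\end{definition}

\subsection{Conditional sampling}
Given $Z=z$, the chain $(Y_t^z)$ is obtained by taking $s_t=s_\theta(\cdot,z,t)$ in \eqref{eq:ddpm}. Here $s_\theta$ estimates the conditional score $s_t^\star(\cdot,z)=\nabla\log p_{X_t\mid Z=z}$, with the same accuracy hypothesis as in \citep{CYY}.

\begin{assumption}[Score error]\label{ass:score}
For almost every $z$ under the law of $Z$,
\[
\frac1T\sum_{t=1}^T\E\big[|s_\theta(X_t,z,t)-s_t^\star(X_t,z)|^2\,\big|\,Z=z\big]\le\es^2 .
\]
\end{assumption}

\section{Error Analysis}\label{sec:analysis}

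Our goal is to bound $\TV(p_{X_1\mid Z=z},p_{Y_1^z})$. Sections~\ref{sec:class}--\ref{sec:info} show that the mutual information between $X_0$ and $X_1$ is $O(\nv\log T)$ for every distribution of admissible polygons. Section~\ref{sec:sampler} bounds the sampling error in terms of this information, and Section~\ref{sec:main} combines the two estimates.

\paragraph{Notation and standard facts.}
We write $\overline B(c,r)$ for a closed disk, $d_H$ for the Hausdorff distance, $\cI$ for mutual information, and $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The TV distance between random vectors is that between their laws. We abbreviate $\mu g=\int g\dd\mu$, and Markov kernels act on functions and measures in the usual way. For a bounded random vector $X\in\R^d$, let
\[
J(\lambda)=\cI(X;\sqrt\lambda X+W),\qquad \mmse(\lambda)=\E\big|X-\E[X\mid\sqrt\lambda X+W]\big|^2 .
\]
Besides the chain rule, data processing, convexity of relative entropy and Pinsker's inequality, we use four facts.
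\begin{enumerate}
\item[(F1)] \emph{Gibbs' variational inequality} \citep[Ch.~4]{BLM}. For probability measures $\mu,\nu$ and bounded measurable $g$, one has $\mu g\le\log\nu e^g+\KL(\mu\|\nu)$.
\item[(F2)] \emph{Hoeffding's lemma} \citep[Lemma~2.2]{BLM}. If $0\le\xi\le1$ and $\eta>0$, then $\eta^{-1}\log\E e^{\eta\xi}\le\E\xi+\eta/8$.
\item[(F3)] \emph{The Gaussian channel bound.} If $X$ has covariance $\Sigma$, then $J(\lambda)\le\frac12\log\det(I_d+\lambda\Sigma)$, because Gaussians maximize entropy at fixed covariance \citep[Thm.~8.6.5]{CT}.
\item[(F4)] \emph{The I--MMSE identity} \citep[Thm.~2]{GSV}. One has $2J(\lambda)=\int_0^\lambda\mmse(r)\dd r$. The integrand is nonincreasing, since adding noise cannot improve estimation.
\end{enumerate}

\subsection{Admissible conductivities}\label{sec:class}

\begin{definition}[Admissible polygons {\citep[Sec.~4.1]{CYY}}]
Fix $\nv\ge3$, $d_0,d_1>0$ and $\beta_0\in(0,\pi/2)$. The class $\cA$ consists of the closed simple $\nv$-gons $P\subset\Omega$ with $\dist(P,\partial\Omega)\ge d_0$, all sides of length at least $d_1$, and all interior angles in $[\beta_0,\pi-\beta_0]$. Put $K=\{\gamma_P:P\in\cA\}$.
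\end{definition}

Each $P\in\cA$ is convex, since its angles are less than $\pi$. It therefore contains the triangle spanned by two segments of length $d_1$ along the sides at any vertex. This triangle has area at least $\frac12d_1^2\sin\beta_0$ and perimeter at most $4d_1$. Its inradius is twice the area divided by the perimeter, so $P$ contains a disk of radius
\begin{equation}\label{eq:rho}
\rho=\tfrac14d_1\sin\beta_0 .
\end{equation}

\subsection{Global Lipschitz continuity of the DtN map}\label{sec:lip}

We combine two classical consequences of \eqref{eq:dirichlet}: monotonicity in the conductivity, which is widely used in EIT \citep{HU}, and quasi-invariance of the energy under maps of bounded distortion \citep{Ahl}.

\begin{theorem}[Lipschitz bound for convex inclusions]\label{thm:lip}
Let $P,Q\subset\overline B(0,1-d_0)$ be compact convex sets, each containing a disk of radius $\rho$. Then
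\[
\|\Lambda_P-\Lambda_Q\|\le L\,d_H(P,Q),\qquad L=\frac{4R}{\rho d_0}.
\]
\end{theorem}

\begin{proof}
Put $\tau=d_H(P,Q)/\rho$ and $a=2\tau/d_0$. Fix $f$ and omit it from the notation. By \eqref{eq:R}, it suffices to prove
\begin{equation}\label{eq:relative}
|\cE_P-\cE_Q|\le a\,(\cE_P+\cE_Q).
\end{equation}
This is trivial for $a\ge1$, so assume $a<1$. Choose $c$ with $\overline B(c,\rho)\subset P$. By convexity,
\[
Q\subset P+\overline B(0,\tau\rho)\subset P+\tau(P-c)=c+(1+\tau)(P-c)=:P'.
\]
Cut off this dilation by setting
\[
\Phi(x)=x+\tau\zeta(x)(x-c),\qquad \zeta(x)=\min\{1,(1-|x|)_+/d_0\}.
\]
Then $\Phi(P)=P'$, and $\Phi$ is the identity outside $\Omega$. On $\Omega$ we have $|x-c|\le2-d_0$, so $\|D\Phi-I_2\|\le\tau(1+(2-d_0)/d_0)=a$ almost everywhere. By the contraction principle, $\Phi$ is a bi-Lipschitz bijection of $\R^2$, and hence of $\Omega$. Thus $u\mapsto u\circ\Phi^{-1}$ is a bijection of the competitors in \eqref{eq:dirichlet}, and
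\[
\int_\Omega\gamma_{P'}|\nabla(u\circ\Phi^{-1})|^2\dd x=\int_\Omega\gamma_P\,|D\Phi^{-\top}\nabla u|^2\,|\det D\Phi|\dd x .
\]
The eigenvalues of $|\det D\Phi|\,D\Phi^{-1}D\Phi^{-\top}$ are the two ratios of the singular values of $D\Phi$, and those singular values lie in $[1-a,1+a]$. Therefore $\cE_P/k\le\cE_{P'}\le k\cE_P$ with $k=(1+a)/(1-a)$.

If $\kappa>1$, then $\gamma_Q\le\gamma_{P'}$ and $\cE_Q\le\cE_{P'}\le k\cE_P$. If $\kappa<1$, then $\gamma_Q\ge\gamma_{P'}$ and $\cE_Q\ge\cE_{P'}\ge\cE_P/k$. Exchanging $P$ and $Q$, we obtain in either case both $\cE_Q\le k\cE_P$ and $\cE_P\le k\cE_Q$. Together these are \eqref{eq:relative}.
\end{proof}

\subsection{Information content of the measurements}\label{sec:info}

From now on, $L$ is the constant of Theorem~\ref{thm:lip} with $\rho$ as in \eqref{eq:rho}.

\begin{lemma}[Information bound]\label{lem:info}
If $X$ takes values in $\overline{F_N(K)}$, then for every $\lambda>0$,
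\[
J(\lambda)\le1+2\nv\log\big(1+2L\sqrt\lambda\big).
\]
\end{lemma}

\begin{proof}
Divide $[-1,1]^2$ into $\ell^2$ equal squares, where $\ell=\lceil2L\sqrt\lambda\rceil$. List the vertices of each $P\in\cA$ in any order and record the squares containing them. This splits $\cA$ into $n\le\ell^{2\nv}$ classes. Within a class, corresponding vertices are at most $2\sqrt2/\ell$ apart, and hence so are their convex hulls in $d_H$. Pick one polygon from each class, and let $x_1,\dots,x_n$ be their measurement vectors. By Theorem~\ref{thm:lip} and \eqref{eq:bessel}, every $x\in\overline{F_N(K)}$ satisfies $\min_j|x-x_j|^2\le8L^2/\ell^2\le2/\lambda$.

Let $\nu_x=\cN(\sqrt\lambda x,I_d)$ and $\nu=\frac1n\sum_j\nu_{x_j}$. Since $\nu\ge\nu_{x_j}/n$ for each $j$,
\[
J(\lambda)=\E\KL(\nu_X\|\nu)-\KL(\E\nu_X\|\nu)\le\log n+\frac\lambda2\,\E\min_j|X-x_j|^2\le2\nv\log\ell+1.\qedhere
\]
\end{proof}

\subsection{Sampling error of DDPM}\label{sec:sampler}

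This subsection applies to any bounded data distribution. We first treat one step with the exact score. The density comparison by change of variables and Jensen's inequality goes back to \citep{LY,LHC}, and one-step TV bounds in terms of the MMSE appear in \citep{AB}.

\begin{lemma}[One step]\label{lem:step}
Let $X$ be bounded and $\lambda,\delta>0$. Put $U=\lambda X+\sqrt\lambda W$ and $m(u)=\E[X\mid U=u]$. Then
\[
\TV\big(U+\delta X,\ U+\delta m(U)\big)\le\delta\Big(1+\frac{\delta}{2\lambda}\Big)\mmse(\lambda)-\int_\lambda^{\lambda+\delta}\mmse(r)\dd r .
\]
\end{lemma}

\begin{proof}
The law of $X$ given $U=u$ has density proportional to $e^{u\cdot x-\lambda|x|^2/2}$ with respect to the law of $X$. Differentiation in $u$ gives $Dm(u)=\Sigma(u):=\operatorname{Cov}(X\mid U=u)$. The map $\Psi(u)=u+\delta m(u)$ thus has Jacobian $I_d+\delta\Sigma\succeq I_d$, so it is strictly monotone and injective. Let $p$, $q$, $\hat q$ be the densities of $U$, $U+\delta X$, $\Psi(U)$. Then
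\[
\hat q(\Psi(u))=\frac{p(u)}{\det(I_d+\delta\Sigma(u))}.
\]
With $\phi$ the density of $\cN(0,\lambda I_d)$, Bayes' rule and Jensen's inequality give
\begin{align*}
q(\Psi(u))&=\E\,\phi\big(u-\lambda X-\delta(X-m(u))\big)\\
&=p(u)\,\E\Big[\exp\Big(\frac\delta\lambda(u-\lambda X)\cdot(X-m(u))-\frac{\delta^2}{2\lambda}|X-m(u)|^2\Big)\,\Big|\,U=u\Big]\\
&\ge p(u)\exp\Big(-\delta\Big(1+\frac\delta{2\lambda}\Big)\tr\Sigma(u)\Big).
\end{align*}
Hence $(q/\hat q)\circ\Psi\ge e^{-G}\ge1-G$, where
\[
G=\delta\Big(1+\frac\delta{2\lambda}\Big)\tr\Sigma-\log\det(I_d+\delta\Sigma)\ge0 .
\]
It follows that $\TV(q,\hat q)=\E\big(1-(q/\hat q)(\Psi(U))\big)_+\le\E G(U)$.

We have $\E\tr\Sigma(U)=\mmse(\lambda)$, so it remains to bound the determinant term. Let $V=\sqrt\delta X+W'$. Then $U+\sqrt\delta V$ is $(\lambda+\delta)X$ plus independent $\cN(0,(\lambda+\delta)I_d)$ noise. Data processing, the chain rule, and (F3) applied conditionally on $U$ yield
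\[
J(\lambda+\delta)\le\cI(X;U,V)=J(\lambda)+\cI(X;V\mid U)\le J(\lambda)+\tfrac12\E\log\det(I_d+\delta\Sigma(U)).
\]
By (F4), $\E\log\det(I_d+\delta\Sigma(U))\ge\int_\lambda^{\lambda+\delta}\mmse(r)\dd r$, as required.
\end{proof}

The score error is controlled only under the true marginals, which the sampler does not follow even with exact scores. This is why \citep{LY,LHC,AB} introduce killed chains. We instead propagate a test function backward and integrate it against the true marginals. The recursion below is the logarithmic transform of stochastic control \citep{DE}, and the pairing of (F1) with (F2) is borrowed from the usual proof of Pinsker's inequality \citep[Ch.~4]{BLM}.

\begin{lemma}[Error propagation]\label{lem:prop}
Let $p_1,\dots,p_T$ be probability measures and $\sK_t,\hK_t$, $2\le t\le T$, Markov kernels on $\R^d$. Let $Y_T,\dots,Y_1$ be a Markov chain with transitions $Y_{t-1}\sim\hK_t(Y_t,\cdot)$, and let $q_t$ be the law of $Y_t$. Put
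\[
\Delta_t=\TV(p_{t-1},p_t\sK_t),\qquad D_t=\int\KL\big(\sK_t(x,\cdot)\,\|\,\hK_t(x,\cdot)\big)\,p_t(\mathrm dx).
\]
Then
\[
\TV(p_1,q_1)\le\TV(p_T,q_T)+\sum_{t=2}^T\Delta_t+\Big(\frac12\sum_{t=2}^TD_t\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix a Borel set $A$ and $\eta>0$. Define $v_1=\chi_A$ and $v_t=\eta^{-1}\log\hK_te^{\eta v_{t-1}}$. Every $v_t$ takes values in $[0,1]$, so by (F1),
\[
p_{t-1}v_{t-1}\le p_t\sK_tv_{t-1}+\Delta_t\le p_tv_t+\Delta_t+D_t/\eta .
\]
Also $v_T(x)=\eta^{-1}\log\E[e^{\eta\chi_A(Y_1)}\mid Y_T=x]$, so by (F2),
\[
p_Tv_T\le q_Tv_T+\TV(p_T,q_T)\le q_1(A)+\eta/8+\TV(p_T,q_T).
\]
Adding these inequalities gives $p_1(A)-q_1(A)\le\TV(p_T,q_T)+\sum_t\Delta_t+\eta^{-1}\sum_tD_t+\eta/8$. Take the infimum over $\eta$ and the supremum over $A$.
\end{proof}

\begin{theorem}[DDPM error; compare {\citep[Thm.~2]{AB}}]\label{thm:ddpm}
Let $X=X_0$ be bounded and put $\varepsilon_t^2=\E|s_t(X_t)-s_t^\star(X_t)|^2$. Suppose that $0<h\le1$ and $\lambda_{t-1}\le(1+h)\lambda_t$ for $2\le t\le T$. Then
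\[
\TV(p_{X_1},p_{Y_1})\le\TV\big(p_{X_T},\cN(0,I_d)\big)+4h\,J(\lambda_1)+\Big(\frac12\sum_{t=2}^T\beta_t\varepsilon_t^2\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:prop} with $p_t=p_{X_t}$, where $\hK_t$ is the update \eqref{eq:ddpm} and $\sK_t$ is the same update with the exact score. These kernels are Gaussian with equal covariance. Since $\lambda_{t-1}=\ab_t/(\alpha_t-\ab_t)$,
\[
D_t=\frac{\beta_t^2\varepsilon_t^2}{2\sigma_t^2}=\frac{\lambda_{t-1}}{2\lambda_t}\,\beta_t\varepsilon_t^2\le\beta_t\varepsilon_t^2 .
\]

To bound $\Delta_t$, rescale by $\omega_t=\sqrt{\ab_t}/(1-\ab_t)$, so that $U=\omega_tX_t=\lambda_tX+\sqrt{\lambda_t}W$. Differentiating $p_{X_t}$ gives Tweedie's formula $s_t^\star(X_t)=(\sqrt{\ab_t}\,m(U)-X_t)/(1-\ab_t)$, where $m(U)=\E[X\mid U]$. From
\[
\frac{\omega_{t-1}}{\sqrt{\alpha_t}}=\frac{\sqrt{\ab_t}}{\alpha_t-\ab_t},\qquad \delta:=\lambda_{t-1}-\lambda_t=\frac{\ab_t\beta_t}{(\alpha_t-\ab_t)(1-\ab_t)},
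\]
we get
\[
\omega_{t-1}\,\frac{X_t+\beta_ts_t^\star(X_t)+\sigma_tW_t}{\sqrt{\alpha_t}}=U+\delta m(U)+\sqrt\delta\,W_t .
\]
On the other hand, $\omega_{t-1}X_{t-1}$ has the law of $U+\delta X+\sqrt\delta W_t$. Adding independent noise does not increase TV, so Lemma~\ref{lem:step} bounds $\Delta_t$. As $\delta\le h\lambda_t$ and $\mmse$ is nonincreasing,
\[
\Delta_t\le\int_{\lambda_t}^{\lambda_{t-1}}\Big[\Big(1+\frac h2\Big)\mmse\Big(\frac r{1+h}\Big)-\mmse(r)\Big]\dd r .
\]
The integrand is nonnegative for all $r\ge0$. Sum over $t$, enlarge the range of integration to $[0,\lambda_1]$, and use (F4):
\[
\sum_{t=2}^T\Delta_t\le(2+h)(1+h)\,J\Big(\frac{\lambda_1}{1+h}\Big)-2J(\lambda_1)\le(3h+h^2)J(\lambda_1)\le4hJ(\lambda_1).\qedhere
\]
\end{proof}

\subsection{Convergence guarantee for DtN completion}\label{sec:main}

The last ingredient is a routine computation with the schedule, carried out in Appendix~\ref{app:schedule}.

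\begin{lemma}[Schedule and initialization]\label{lem:schedule}
If $b\le1/4$, then $\lambda_{t-1}\le(1+4b)\lambda_t$ for $2\le t\le T$. If also $|X_0|\le R$, then $\TV(p_{X_T},\cN(0,I_d))\le(R+\sqrt d)\,T^{-7}$.
\end{lemma}

\begin{theorem}[Completion error in TV]\label{thm:main}
Let $X_0=F_N(\gamma)$ for a random conductivity $\gamma\in K$, and let Assumption~\ref{ass:score} hold. If $T\ge\max\{2,4c_1\log T\}$, then for almost every $z$,
\begin{equation}\label{eq:explicit}
\begin{split}
\TV\big(p_{X_1\mid Z=z},p_{Y_1^z}\big)\le{}&\frac{16c_1\log T}{T}\Big(1+2\nv\log\big(1+2LT^{c_0/2}\big)\Big)\\
&+\es\sqrt{\frac{c_1\log T}2}+\frac{R+N}{T^7},
\end{split}
\end{equation}
where $L=16R/(d_0d_1\sin\beta_0)$. In particular, if also $T\ge N$, then
\begin{equation}\label{eq:rate}
\TV\big(p_{X_1\mid Z=z},p_{Y_1^z}\big)\le C\Big(\frac{2\nv\log^2T}{T}+\es\sqrt{\log T}\Big),
\end{equation}
where $C$ depends only on $(\Omega,\kappa,d_0,d_1,\beta_0,c_0,c_1)$, and not on $N$, $\nv$, $T$ or $z$.
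\end{theorem}

\begin{proof}
For almost every $z$, the law of $X_0$ given $Z=z$ is carried by $\overline{F_N(K)}$ and the bound in Assumption~\ref{ass:score} holds. Fix such a $z$. The forward noise is independent of $(X_0,Z)$, so noising this conditional law produces the marginals $p_{X_t\mid Z=z}$ and the scores $s_t^\star(\cdot,z)$. By \eqref{eq:bessel} and Lemma~\ref{lem:schedule}, Theorem~\ref{thm:ddpm} applies to it with $h=4b$, and the initialization term is at most $(R+N)T^{-7}$. Lemma~\ref{lem:info} and $\lambda_1\le T^{c_0}$ bound the information term. Since $\beta_t\le b$ for $t\ge2$, we have $\sum_{t\ge2}\beta_t\varepsilon_t^2\le bT\es^2=c_1\es^2\log T$. This proves \eqref{eq:explicit}. For \eqref{eq:rate}, use $\log(1+2LT^{c_0/2})\le\log(1+2L)+\frac{c_0}2\log T$ and $(R+N)T^{-7}\le(R+1)/T$.
\end{proof}

\begin{remark}[Comparison with the original statement]
Theorem~4.22 of \citep{CYY} is \eqref{eq:rate} with $\log^3T$ in place of $\log^2T$, for $T$ beyond a threshold $T_0(N,\nv)$, under the additional hypothesis $2\nv\ge\log N^2$. It therefore follows from Theorem~\ref{thm:main}. The angle condition forces $\nv\le2\pi/\beta_0$, so that hypothesis bounds $N$ in terms of $\beta_0$. We use neither of these bounds, and \eqref{eq:rate} holds with the same constant for arbitrarily fine discretizations.
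\end{remark}

\section{Conclusion and Discussion}

The completion guarantee follows from two estimates: the noisy measurements carry $O(\nv\log T)$ information about the inclusion, and DDPM incurs an error $O(\log T/T)$ per unit of information. Polygons enter only through the inradius \eqref{eq:rho} and the count in Lemma~\ref{lem:info}. The same proof thus applies to any family of convex inclusions as in Theorem~\ref{thm:lip}, with its Hausdorff covering number in place of $\ell^{2\nv}$. As in \citep{CYY}, the laws are compared at the first positive noise level, and the accuracy of the learned score is assumed.

\appendix
\section{Proof of Lemma~\ref{lem:schedule}}\label{app:schedule}

Estimates of this kind are standard for the schedule \eqref{eq:schedule}; compare \citep{LY} and \citep[App.~G]{CYY}.

\begin{proof}
\textbf{Step ratios.} Put $g_t=\min\{\beta_1(1+b)^t,1\}$ for $t\ge0$ and $S_t=\beta_1+\dots+\beta_t$, so that $\ab_t\le e^{-S_t}$. We have $g_0=\beta_1$ and $g_t-g_{t-1}\le bg_{t-1}\le bg_t=\beta_{t+1}$ for $1\le t<T$. Summing gives $S_t\ge g_{t-1}$, and so $1-\ab_t\ge1-e^{-g_{t-1}}\ge g_{t-1}/2$. Hence, for $1\le t<T$,
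\[
\frac{\lambda_t}{\lambda_{t+1}}-1=\frac{\beta_{t+1}}{\alpha_{t+1}(1-\ab_t)}\le\frac{2bg_t}{(1-b)g_{t-1}}\le\frac{2b(1+b)}{1-b}\le4b .
\]

\textbf{Initialization.} Since $\log(1+b)\ge4b/5$, we have $g_t=1$ for $t\ge t_*:=5c_0\log T/(4b)$. Moreover $c_1\ge\frac14(2c_0)+\frac34(c_0+20)=\frac54c_0+15$. Therefore
\[
S_T\ge b(T-t_*-1)=\big(c_1-\tfrac54c_0\big)\log T-b\ge15\log T-\tfrac14,
\]
and $\ab_T\le2T^{-15}\le1/2$. Given $X_0$, the law of $X_T$ is $\cN(\sqrt{\ab_T}X_0,(1-\ab_T)I_d)$. By convexity,
\[
\KL\big(p_{X_T}\|\cN(0,I_d)\big)\le\tfrac12\big(\ab_TR^2-d\ab_T-d\log(1-\ab_T)\big)\le\tfrac12\big(\ab_TR^2+d\ab_T^2\big).
\]
Pinsker's inequality now bounds the TV distance by $\frac12(R\sqrt{\ab_T}+\sqrt d\,\ab_T)\le(R+\sqrt d)\,T^{-7}$.
\end{proof}

\end{document}
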